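# Geometrizing Rates of Regret: Computable Above $\sqrt T$, Undecidable Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-dimensional estimation problem described by polynomial inequalities, the Hellinger modulus of continuity is a power law whose exponent can be computed from the description. The Decision-Estimation Coefficient is the interactive counterpart of this modulus, but it optimizes over probability measures, so the same reasoning does not apply to it. We ask whether finite-dimensional decision making problems have minimax exponents, and whether these can be computed. The answer changes exactly at $\sqrt T$.

- For every Hölder continuous problem that is definable in an o-minimal structure, the minimax regret plus $\sqrt T$ equals $T^{\alpha+o(1)}$ for some $\alpha$. For semialgebraic problems, an algorithm computes $\alpha$ to any precision.
- Below $\sqrt T$ both statements fail, even for semialgebraic problems with Gaussian noise. One such problem has minimax regret $\widetilde\Theta(T^{\log 2/\log 6})$, another has no exponent, and approximating the exponent is undecidable.

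## 1 Introduction

Foster, Kakade, Qian, and Rakhlin (2021) introduced the Decision-Estimation Coefficient (DEC) as an interactive version of the modulus of continuity of Donoho and Liu (1991). The modulus is a supremum over parameters. When the model is described by polynomial inequalities, the modulus is therefore a semialgebraic function. It behaves like a rational power, and quantifier elimination finds that power.

The DEC instead optimizes over distributions on decisions, and its tight forms also optimize over mixtures of models (Foster et al., 2023). Neither object is specified by finitely many numbers, and the value of a semialgebraic game need not be semialgebraic (Bolte et al., 2015). Two questions therefore remain, even for a bandit whose mean reward is a fixed ReLU network with unknown weights.

1. *Existence.* Is the minimax regret always of the form $T^{\alpha+o(1)}$?
2. *Computability.* Can $\alpha$ be found mechanically from a description of the problem?

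We answer both questions.

### 1.1 Framework: Tame Model Classes

We use the protocol of Foster et al. (2021). In round $t$ the learner draws a decision $\pi_t\in\Pi$ from a distribution $p_t$. It then sees a reward and an observation drawn from $M_{\theta^\star}(\pi_t)$, where $\theta^\star\in\Theta$ is unknown. As in that paper, the models have densities with respect to a common kernel.

Let $f(\theta,\pi)$ be the mean reward and let $v_\theta=\max_\pi f(\theta,\pi)$. The minimax regret is
$$
\mathfrak M(T)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\sum_{t=1}^T\big(v_\theta-f(\theta,\pi_t)\big).
$$
We write $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Definition 1.1 (Tame class).** Let $\Theta\subseteq[0,1]^n$ and $\Pi\subseteq[0,1]^m$ be nonempty and compact, and let $f$ take values in $[0,1]$. The class is *tame* if there are a function $\rho$ and a constant $\kappa\ge1$ with the following properties.

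1. For all $\theta,\theta',\pi$,
$$
D\big(M_\theta(\pi),M_{\theta'}(\pi)\big)\le\rho(\theta,\theta',\pi)\le\kappa\, D\big(M_\theta(\pi),M_{\theta'}(\pi)\big),
$$
and $|f(\theta,\pi)-f(\theta',\pi)|\le\rho(\theta,\theta',\pi)$.
2. The functions $f$ and $\rho$ are Hölder continuous and definable in an o-minimal expansion of the real field.

The class is *semialgebraic* if $f$ and $\rho$ are semialgebraic with rational coefficients. Formulas for $\Theta,\Pi,f,\rho$ then form its *description*.

**Example 1.1 (Gaussian feedback).** Let $M_\theta(\pi)=\mathcal N(F(\theta,\pi),I)$, with the reward as first coordinate. If $F$ is definable and Hölder continuous, take $\rho=\|F(\theta,\pi)-F(\theta',\pi)\|_2$. This covers fixed networks with bounded weights and ReLU or sigmoid activations. ReLU networks give semialgebraic classes.

**Example 1.2 (Finitely many outcomes).** If rewards lie in $[0,1]$ and the outcome probabilities are definable and Hölder continuous, take $\rho=D$. Consider Bernoulli rewards with mean $\frac12+(h-\|\pi-x\|_\infty)_+$, where $(h,x)\in[0,\frac14]\times[0,1]^d$ is unknown. This is a class of Lipschitz bandits that contains the usual hard instances. Its rate is therefore $T^{(d+1)/(d+2)}$ up to logarithms (Foster et al., 2021, Section 6.1.3), so exponents above $1/2$ do occur.

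### 1.2 The Committee Coefficient

Our analysis uses a relative of the DEC whose reference model has finitely many parameters. Fix an odd integer $k$ that depends only on the class; it is specified in Section 2. A *committee* is a tuple $\vartheta=(\theta_1,\dots,\theta_k)\in\Theta^k$. Define its predicted reward and its distance from $\theta$ by
$$
f_\vartheta(\pi)=\operatorname*{median}_{i\le k}f(\theta_i,\pi),\qquad
h_\vartheta(\theta,\pi)=\operatorname*{median}_{i\le k}\rho(\theta,\theta_i,\pi).
$$
More than half of the numbers $f(\theta_i,\pi)$ lie within $h_\vartheta(\theta,\pi)$ of $f(\theta,\pi)$. Hence
$$
|f(\theta,\pi)-f_\vartheta(\pi)|\le h_\vartheta(\theta,\pi).\tag{1}
$$

For a level $v$, let $\Theta_v=\{\theta:v_\theta\ge v\}$ and $\Delta(\vartheta,v)=v-\max_\pi f_\vartheta(\pi)$. Call $(\vartheta,v)$ *admissible* if $\Theta_v\neq\varnothing$ and $\Delta(\vartheta,v)>0$. For such a pair, define
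$$
A_{\vartheta,v}(\theta,\pi)=\frac{h_\vartheta(\theta,\pi)^2}{v-f_\vartheta(\pi)},\qquad
\operatorname{val}(\vartheta,v)=\max_{p}\min_{\theta\in\Theta_v}\mathbb E_{\pi\sim p}A_{\vartheta,v}(\theta,\pi),
$$
where $p$ ranges over distributions on $\Pi$. The *committee coefficient* is
$$
\Gamma(T)=\sup_{(\vartheta,v)\text{ admissible}}\min\Big\{T\,\Delta(\vartheta,v),\ \frac1{\operatorname{val}(\vartheta,v)}\Big\},
$$
with $\sup\varnothing=0$.

The two terms are the options of a learner whose data agree with the committee. It can accept a shortfall of $\Delta$ in every round, or it can pay $1/\operatorname{val}$ to rule out all models of value at least $v$.

### 1.3 Contributions

- **Exponents above $\sqrt T$ exist and are computable** (Theorem 3.1). The main step shows that the order of magnitude of a definable game with nonnegative payoff can be approximated by first-order formulas (Theorem 3.3).
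- **The threshold $\sqrt T$ is sharp** (Theorem 3.5). Below it, a decision making problem can simulate a machine. This produces transcendental exponents, oscillating rates, and undecidability.

### 1.4 Organization

Section 2 lists the facts we use. Section 3 states the main results, and Section 4 constructs the examples below $\sqrt T$. Sections 5 and 6 discuss related work and open questions. The remaining proofs are in the appendix.

## 2 Preliminaries

Distances $|\cdot|$ between points are in the sup norm. Constants $C$ may depend on the class but not on $T$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log T$.

**Tame geometry.** An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Definable sets are closed under Boolean operations and quantification over reals. The semialgebraic sets form such a structure, as do the sets definable using $\exp$ (Wilkie, 1996). We use the following facts (van den Dries, 1998; Bochnak et al., 1998).

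- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- A definable family of sets has finite VC dimension (Laskowski, 1992).
- A continuous semialgebraic function on a compact set is Hölder continuous.
- A positive semialgebraic function of $T$ is asymptotic to $CT^a$ for some rational $a$.
- First-order sentences about the real field with rational coefficients are decidable (Tarski, 1951).

**Committee size.** The sets $\{\theta:\rho(\theta',\theta,\pi)\le r\}$, indexed by $(\theta',\pi,r)$, have finite VC dimension. By Vapnik and Chervonenkis (1971), there is an odd $k$, computable from this dimension, with the following property. Every finite nonempty $G\subseteq\Theta$ has a *representative committee* $\vartheta\in G^k$, for which the fraction of $\vartheta$ in each such set is within $1/10$ of the fraction of $G$.

**Games.** A zero-sum game with continuous payoff on compact metric spaces has a value and optimal mixed strategies.

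**Divergences.** Total variation distance is at most $D$. If $P,Q$ are laws of a sequence of $N\ge2$ variables, with conditional laws $P_i,Q_i$ given the past, then (Foster et al., 2021, Appendix A.2)
$$
D^2(P,Q)\le100\log(N)\;\mathbb E_P\sum_{i\le N}D^2(P_i,Q_i).\tag{2}
$$

## 3 A Dichotomy for Minimax Exponents

### 3.1 Above $\sqrt T$: Existence and Computability

**Theorem 3.1 (Main positive result).** For every tame class, the limit
$$
\alpha=\lim_{T\to\infty}\frac{\log\big(\mathfrak M(T)+\sqrt T\big)}{\log T}
$$
exists. There is an algorithm that, given the description of a semialgebraic class and a rational $\eta>0$, outputs a number within $\eta$ of $\alpha$.

In particular, if the regret exceeds $T^{1/2+\eta}$ along some sequence of horizons, then $\mathfrak M(T)=T^{\alpha+o(1)}$ along all horizons.

The proof removes the two optimizations over measures one at a time. The first step replaces mixtures of models by committees.

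**Theorem 3.2 (Regret and the committee coefficient).** For every tame class and every $T\ge2$,
$$
\frac{\Gamma(T)}{C\log T}-\sqrt T\ \le\ \mathfrak M(T)\ \le\ C\log^3(T)\,\big(\Gamma(T)+\sqrt T\big).
$$

The second step removes the distribution over decisions. Consider a definable family of games indexed by $z$. Each has nonempty compact strategy sets $X_z\subseteq[0,1]^n$ and $Y_z\subseteq[0,1]^m$ and a continuous payoff $A_z:X_z\times Y_z\to[0,1]$. Its value is
$$
\operatorname{val}_z=\max_p\min_{x\in X_z}\mathbb E_{y\sim p}A_z(x,y).
$$
Fix an integer $q\ge1$. Call a triple $(z,N,s)$ *regular* if $N^{-1/2}\le s\le1$ and $A_z$ changes by at most $1/N$ whenever one argument moves by at most $N^{-q}$.

**Theorem 3.3 (Definable tests for nonnegative games).** For every rational $\eta\in(0,1/4)$ there are a definable set $\mathrm{Acc}$ and a number $N_0$ such that every regular triple with $N\ge N_0$ satisfies
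$$
\operatorname{val}_z\ge sN^{\eta}\ \Longrightarrow\ (z,N,s)\in\mathrm{Acc}\ \Longrightarrow\ \operatorname{val}_z\ge sN^{-\eta}.
$$
A formula for $\mathrm{Acc}$ can be computed from $q$, $\eta$, and a formula for the family.

The idea is that a nonnegative game is a covering linear program. A parallel greedy procedure solves such a program within a factor $N^\eta$, in a number of rounds that does not grow with $N$. Each round compares integrals with thresholds, and integrals of nonnegative definable functions are definable up to logarithmic factors. The whole procedure is therefore a single formula.

**Proof of Theorem 3.1.** Let $g_-$ and $g_+$ be the lower and upper limits of $\log(1+\Gamma(T))/\log T$. Both lie in $[0,1]$. By Theorem 3.2 it suffices to show that they are equal and to compute their common value $g$, since then $\alpha=\max\{g,1/2\}$.

*A first-order test.* Fix rationals $a\in(0,1)$ and $\eta\in(0,1/4)$. For real $T\ge2$ and admissible pairs with $\Delta(\vartheta,v)\ge1/T$, consider the game on $\Theta_v\times\Pi$ with payoff $\min\{1,A_{\vartheta,v}/T^2\}$. For large $T$ the truncation is inactive.

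Medians preserve Hölder bounds, and the denominator of $A_{\vartheta,v}$ is at least $1/T$. These payoffs therefore satisfy one Hölder bound, uniformly in $(\vartheta,v,T)$. Choose $q$ larger than the reciprocal of its exponent, and set $N=T^6$ and $s=T^{-a-2}$. The resulting triples are regular for large $T$.

Let $\Psi(T)$ be the statement that some admissible pair with $\Delta(\vartheta,v)\ge T^{a-1}$ gives a triple outside $\mathrm{Acc}$. By Theorem 3.3, for large $T$,
$$
\Gamma(T)>T^{a+6\eta}\ \Longrightarrow\ \Psi(T)\ \Longrightarrow\ \Gamma(T)\ge T^{a-6\eta}.
$$

*Existence.* The set $\{T:\Psi(T)\}$ is definable, so $\Psi$ is eventually true or eventually false. In the first case $g_-\ge a-6\eta$, and in the second case $g_+\le a+6\eta$. If $g_-<g_+$, we could choose $a$ and $\eta$ to violate both conclusions. Hence $g_-=g_+=g$.

*Computability.* For a semialgebraic class, Tarski's procedure finds the VC dimension and a Hölder exponent by trying successive integers. This gives $k$ and $q$, and hence a formula for $\Psi$. The same procedure decides whether $\Psi$ is eventually true.

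Do this for all multiples $a$ of $\eta$ in $(0,1)$. Let $a^\ast$ be the largest one with a positive answer, or $0$ if there is none. Then $|g-a^\ast|\le7\eta$. ∎

For scalar parameters the exponent is rational, as it is for the modulus of continuity.

**Proposition 3.4.** If the class is semialgebraic and $n=1$, then $\alpha$ is rational.

### 3.2 Below $\sqrt T$: Transcendence, Oscillation, and Undecidability

**Theorem 3.5 (Main negative result).** The following hold for semialgebraic classes with Gaussian feedback.

1. There is a class with $\mathfrak M(T)=\widetilde\Theta(T^{\log2/\log6})$.
2. There is a class for which $\log\mathfrak M(T)/\log T$ has lower limit at most $1/5$ and upper limit at least $1/3$.
3. For every rational $b\in[1/3,1/2)$ there is a rational $a<b$ such that no algorithm can distinguish descriptions with $\mathfrak M(T)=O(T^a)$ from descriptions with $\mathfrak M(T)=\widetilde\Omega(T^b)$.

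The exponent $\log2/\log6=0.3868\ldots$ is transcendental by the Gelfond–Schneider theorem. Part 3 shows that Theorem 3.1 becomes false if $\sqrt T$ is replaced by any smaller power of $T$.

### 3.3 Discussion: Why $\sqrt T$?

Suppose that over $T$ rounds a model loses $R$ more reward than the reference predicts. By (1) and Cauchy–Schwarz, its total squared distance from the reference is at least $R^2/T$. When $R\gg\sqrt T$, the loss itself reveals the model. The learner can then run its experiments together and stop when something goes wrong, so only their proportions matter. Choosing proportions is a linear program.

When $R\ll\sqrt T$, a decision can do harm that is too small to notice in time. The learner must first rule out the models that would be harmed, which may require experiments that harm other models. The order of the experiments now matters, and a safe order can be as hard to find as a halting computation.

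## 4 Simulating Machines with Decision Problems

### 4.1 The Construction

A *machine* has configuration space $Z=[0,1]^d$, a transition relation $S\subseteq Z\times Z$, and a set of inputs $I\subseteq Z$. Both sets are nonempty, compact, and semialgebraic over $\mathbb Q$.

A *run* from $\iota\in I$ is a sequence $z_0=\iota,z_1,\dots$ with $(z_j,z_{j+1})\in S$. A *$\delta$-run* from $\iota$ is a sequence in $Z$ with $|z_0-\iota|\le\delta$ and each $(z_j,z_{j+1})$ within $\delta$ of $S$.

We require that the first two coordinates $(x,y)$ of every input satisfy $x^2\le y\le x$. Fix an integer $K\ge100$, and attach to each input two loss scales:
$$
\varepsilon=x^K,\qquad c=y^K\le\varepsilon .
$$

**Models.** A model is a triple $(\iota,z,\sigma)\in I\times Z\times\{0,1\}$. The label $\sigma=1$ is allowed only when $z=\iota$.

**Decisions.** The learner can guess a label, or it can play a *probe* $(w,r)\in Z\times[0,1]$. The signal and hazard of a probe at $z$ are
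$$
\operatorname{sig}(z)=(r-|z-w|)_+,\qquad
\operatorname{haz}(z)=\max_{(z',z'')\in S}\big(\operatorname{sig}(z')-|z-z''|\big)_+ .
$$
A probe that can detect a configuration is thus hazardous at its successors.

**Feedback.** The loss $\ell$ and the mean side signal $\xi$ are as follows.

| Decision | $\ell$ | $\xi$ |
|---|---|---|
| Guess $\sigma'$ | $\varepsilon\,\mathbb 1\{\sigma'\ne\sigma\}$ | $0$ |
| Probe $(w,r)$ | $c+\varepsilon\operatorname{haz}(z)$ | $(2\sigma-1)\,\varepsilon\operatorname{sig}(z)$ |

The learner observes $(1-\ell/2,\ \xi,\ \iota)$ plus standard Gaussian noise, and the first coordinate is the reward.

Place the guesses and the probes in disjoint compact parts of a cube. All means are then continuous and semialgebraic, so the class is semialgebraic by Example 1.1. A correct guess has no loss, so regret is half the total loss.

### 4.2 Regret Bounds

The first lemma says that an input whose run nearly loops is hard.

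**Lemma 4.1.** Let $T$ be large. Suppose an input with $\varepsilon>0$ has a run $z_0,\dots,z_{L+1}$ with $1\le L\le10\log T$ and $|z_{L+1}-z_L|\le T^{-2}$. Then
$$
\mathfrak M(T)\ge\frac{\min\{1/\varepsilon,\ cT\}}{16(L+1)^4}.
$$

Set $\delta=T^{-3/K}$. Call an input *blocked* if $\varepsilon\ge1/T$ and it has an infinite $3\delta$-run. Whenever $\varepsilon\ge1/T$, we have $x\ge y\ge T^{-2/K}$, so $\delta/y\to0$ uniformly over such inputs.

**Lemma 4.2.** Suppose $y\le x^\gamma$ on $I$ for some $\gamma\in[1,2]$. Then for large $T$,
$$
\mathfrak M(T)\le C\log(T)\Big(T^{1-\gamma/2+3(d+2)/K}+\sup_{\text{blocked inputs}}\min\{1/\varepsilon,\ cT\}\Big).
$$

### 4.3 Proof of Theorem 3.5

**A transcendental exponent.** Take $d=2$, $K=100$, and $I=\{(x,y):x^2\le y\le x^{3/2}\}$. Let $S$ consist of the steps
$$
(x,y)\to(2x,3y)\qquad(x\le\tfrac12,\ y\le\tfrac13)
$$
and the loop $(1,1)\to(1,1)$.

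The input $(2^{-j},3^{-j})$ reaches the loop in $j$ steps. Choose the largest $j$ with $6^{jK}\le T$. Then $\min\{1/\varepsilon,cT\}=2^{jK}\ge2^{-K}T^{\log2/\log6}$, and Lemma 4.1 gives the lower bound.

For the upper bound, take an infinite $3\delta$-run $(x_j,y_j)$ from a blocked input. Until it first makes a step near the loop, summing geometric series of errors gives
$$
|2^{-j}x_j-x|\le12\delta,\qquad |3^{-j}y_j-y|\le12\delta.
$$
Since $\delta=o(y)$ and $x_j\le1$, this cannot continue forever. At the first step near the loop we have $x_j\ge1-3\delta$ and $y_j\le1$. Thus $x\ge2^{-j-1}$ and $y\le2\cdot3^{-j}$, which gives $y\le6x^{\log_23}$. Consequently
$$
\min\{1/\varepsilon,\ cT\}\le6^K\min\{1/\varepsilon,\ \varepsilon^{\log_23}T\}\le6^K\,T^{\log2/\log6}.
$$
With $\gamma=3/2$, the other term in Lemma 4.2 is $T^{0.37}$, which is smaller.

**No exponent.** Take $d=2$, $K=100$, and $I=\{y=x^2\}$, so that $c=\varepsilon^2$. Let $S$ consist of the steps $(x,y)\to(\sqrt x,y)$ for $x\le1/4$ and the loops at $x=1/2$.

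The input with $x=2^{-2^j}$ reaches a loop in $j$ steps. Write $\varepsilon_j=2^{-K2^j}$ for its scale. At the horizons $T=\varepsilon_j^{-3}$, Lemma 4.1 gives $\mathfrak M(T)=\widetilde\Omega(T^{1/3})$.

Now let $T=\varepsilon_j^{-5}$, and take an infinite $3\delta$-run from a blocked input. Until it first makes a step near a loop, it satisfies $x_{i+1}\ge2x_i-9\delta\ge\frac32x_i$ and
$$
\log_2(1/x_i)=2\log_2(1/x_{i+1})+o(1)
$$
uniformly. So it first makes such a step at some time $l$, when $|x_l-\frac12|\le3\delta$. Unrolling the recursion gives $\log_2(1/x)=2^l(1+o(1))$, that is, $\varepsilon=\varepsilon_l^{1+o(1)}$.

If $l\le j$, then $1/\varepsilon\le T^{1/5+o(1)}$. If $l>j$, then $cT\le\varepsilon_j^{4-o(1)}T=T^{1/5+o(1)}$. With $\gamma=2$, the other term in Lemma 4.2 is $T^{0.12}$. Hence $\mathfrak M(T)\le T^{1/5+o(1)}$ along these horizons.

**Undecidability.** It is undecidable whether a two-counter program halts when started with empty counters (Minsky, 1967). Encode instruction $i$ out of $i_{\max}$, with counters $n_1,n_2$, as
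$$
u=(i/i_{\max},\ 2^{-n_1},\ 2^{-n_2}).
$$
Increments halve a coordinate and decrements double it. A zero test distinguishes the value $1$ from values at most $1/2$. One step of the program is therefore a relation $S_0$ that is a finite union of rational polytopes. The halting instruction has no successor.

Put $\gamma=1/b-1\in(1,2]$. Take $d=6$ and $I=\{(x,x^\gamma,1,u_0):x\in[0,1]\}$, where $u_0$ encodes the start. Let $S$ consist of the steps
$$
(x,y,\lambda,\lambda u)\to\big(x,y,\tfrac\lambda2,\tfrac\lambda2u'\big),\qquad x,y,\lambda\in[0,1],\quad(u,u')\in S_0 .
$$

If the program never halts, every input has an infinite run with $|z_{L+1}-z_L|\le2^{-L}$. Lemma 4.1 with $\varepsilon=T^{-b}$ and $L=\lceil2\log_2T\rceil$ gives $\mathfrak M(T)=\widetilde\Omega(T^b)$.

If the program halts, there is an $L$ such that no input has a run of length $L$. By compactness, the same holds for $3\delta$-runs once $\delta$ is small. So no input is blocked for large $T$, and Lemma 4.2 gives $\mathfrak M(T)=O(T^a)$ with $a=1-\gamma/2+25/K$. Finally,
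$$
b-(1-\gamma/2)=\frac{\gamma(\gamma-1)}{2(1+\gamma)}>0,
$$
so $a<b$ for a large $K$ that depends only on $b$. ∎

## 5 Additional Related Work

**The DEC.** Foster et al. (2023), Glasgow and Rakhlin (2023), and Chen et al. (2024) sharpened the DEC bounds using a constrained coefficient. Theorem 3.2 is a variation on this line of work, arranged so that the coefficient is a nonnegative game with finitely many parameters.

Its lower bound uses a stopping argument in the spirit of Glasgow and Rakhlin. The game itself is a finite-horizon relative of the allocation problem of Graves and Lai (1997). Halving against a majority reference goes back to Hegedűs (1995), and replacing a majority by one of bounded size appears in Moran and Yehudayoff (2016).

**Classification of rates.** Finite partial monitoring games have exponents $0$, $1/2$, $2/3$, or $1$ (Bartók et al., 2014). With infinitely many outcomes, intermediate exponents occur (Lattimore, 2022). Hanneke and Yang (2023) showed that learnability of a bandit class can be independent of the axioms of set theory. Our negative results are of a different kind, since they concern finitely described, continuous classes, all of which are learnable.

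**Approximation and simulation.** The greedy procedure behind Theorem 3.3 adapts parallel and local algorithms for covering programs (Luby and Nisan, 1993; Kuhn and Wattenhofer, 2005; Kuhn et al., 2006). The new step is to run such an algorithm inside an o-minimal structure. Comte et al. (2000) describe subanalytic volumes much more precisely than our Lemma A.1 does. Simulating programs by piecewise linear maps is classical (Moore, 1990; Koiran et al., 1994).

## 6 Discussion

For semialgebraic problems, finding a minimax exponent above $1/2$ can in principle be automated, and finding one below $1/2$ cannot. Our algorithm relies on quantifier elimination, and we make no claim that it is efficient. Two questions remain open.

- *Rationality.* We prove that $\alpha$ is rational only for scalar parameters. In higher dimensions our formulas grow as $\eta\to0$, and we have not excluded an irrational limit.
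- *Reward-only feedback.* The examples in Section 4 use side observations. We do not know whether Gaussian bandits without them behave in the same way below $\sqrt T$.

## Appendix A. Technical Tools

For $\varphi:[0,1]\to[0,1]$, define
$$
\int^\flat\varphi=\sup_{0\le a<b\le1}\ (b-a)\inf_{a<x<b}\varphi(x).
$$
For functions on $[0,1]^n$, apply this operation to each variable in turn. The operation is monotone and is given by a first-order formula. For definable $\varphi$ it satisfies $\int^\flat\varphi\le\int\varphi$.

**Lemma A.1 (Definable integration).** Let $\varphi:[0,1]^n\to[0,1]$ range over a definable family. There is a constant $C$ such that, for all $t\in(0,1]$,
$$
\int^\flat\varphi\le t\quad\Longrightarrow\quad\int\varphi\le Ct\log^n(e/t).
$$

**Proof.** The function $\psi(t)=t\log(e/t)$ is increasing and concave on $[0,1]$.

For $n=1$, each set $\{\varphi>u\}$ has at most $C$ components, and each component has length at most $\min\{1,t/u\}$. Integrating over $u\in(0,1]$ gives $\int\varphi\le C\psi(t)$.

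For $n>1$, let $\varphi_1$ be the result of applying $\int^\flat$ to the first variable. The case $n=1$ and Jensen's inequality give $\int\varphi\le C\psi(\int\varphi_1)$. By induction,
$$
\int\varphi_1\le t':=\min\{1,\ Ct\log^{n-1}(e/t)\},
$$
where we may take $C\ge1$. Since $t'\ge t$, we have $\psi(t')\le t'\log(e/t)$. ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Theorem 3.2: Lower Bound

Fix an algorithm and an admissible pair $(\vartheta,v)$. Abbreviate $h=h_\vartheta$, $\Delta=\Delta(\vartheta,v)$, and $\operatorname{val}=\operatorname{val}(\vartheta,v)$. By the minimax theorem, there is a prior $\mu$ on $\Theta_v$ with
$$
\mathbb E_{\theta\sim\mu}\,h(\theta,\pi)^2\le\operatorname{val}\cdot\big(v-f_\vartheta(\pi)\big)\qquad\text{for all }\pi.\tag{3}
$$

**The reference model.** Let $j(\pi)$ be the first index minimizing $h(\theta_j,\pi)$, and set $\bar M(\pi)=M_{\theta_{j(\pi)}}(\pi)$.

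Fix $\theta$ and $\pi$. A majority of the committee lies within $\rho$-distance $h(\theta,\pi)$ of $\theta$. By the triangle inequality for $D$, its members lie within $\rho$-distance $2\kappa h(\theta,\pi)$ of one another. Hence $h(\theta_{j(\pi)},\pi)\le2\kappa h(\theta,\pi)$. Any two majorities intersect, so
$$
D\big(M_\theta(\pi),\bar M(\pi)\big)\le3\kappa\,h(\theta,\pi).\tag{4}
$$

**Stopping.** Put $C_1=14400\,\kappa^2\log(2T)$ and $G=\min\{T\Delta,1/\operatorname{val}\}/C_1$. Let $\tau$ be the first round at which
$$
\sum_{t\le\tau}\big(v-f_\vartheta(\pi_t)\big)\ge G.
$$
Every term lies in $[\Delta,1]$. So $\tau\le T$, and the sum over $t<\tau$ lies in $[G-1,G)$.

Stop the transcript after $\pi_\tau$ is chosen and before its outcome is seen. Let $\bar P$ and $P_\theta$ be its laws under $\bar M$ and $M_\theta$, and let $H_\theta=\sum_{t<\tau}h(\theta,\pi_t)^2$.

By (3), some $\theta\in\Theta_v$ has $\mathbb E_{\bar P}H_\theta\le\operatorname{val}\cdot G\le1/C_1$. For this $\theta$, (2) and (4) give
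$$
D^2(\bar P,P_\theta)\le\frac{900\,\kappa^2\log(2T)}{C_1}=\frac1{16}.
$$
Together with Markov's inequality, this yields $P_\theta(H_\theta\le1)\ge1/2$. On that event, (1) and Cauchy–Schwarz give
$$
\sum_{t<\tau}\big(v_\theta-f(\theta,\pi_t)\big)\ge G-1-\sqrt{TH_\theta}\ge G-2\sqrt T.
$$
Regret is nonnegative in every round, so its expectation is at least $G/2-\sqrt T$. Taking the supremum over $(\vartheta,v)$ completes the proof. ∎

### B.2 Proof of Theorem 3.2: Upper Bound

Put $R=\Gamma(T)+\sqrt T$.

**Reduction to a finite class.** By Hölder continuity, there is a set $\Theta_0\subseteq\Theta$ with $\log|\Theta_0|=O(\log T)$ such that every $\theta$ has some $\theta'\in\Theta_0$ with $\rho(\theta,\theta',\cdot)\le T^{-2}$. Replacing $\theta$ by $\theta'$ changes the law of the transcript by at most $1/T$ in total variation. It changes the expected regret by at most $3$. We may therefore assume $\theta^\star\in\Theta_0$.

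**Confidence sets.** Let $L_t(\theta)$ be the log-likelihood of the first $t$ outcomes, and let $\beta=2\log(T|\Theta_0|)$. Define
$$
V_t=\Big\{\theta\in\Theta_0: L_s(\theta)\ge\max_{\Theta_0}L_s-\beta\ \text{ for all }s\le t\Big\},
$$
$$
E_t(\theta)=\sum_{s\le t}\mathbb E_{\pi\sim p_s}D^2\big(M_\theta(\pi),M_{\theta^\star}(\pi)\big).
$$
Since $\int\sqrt{dP\,dQ}=1-D^2(P,Q)/2$, the process
$$
\exp\Big(\tfrac12\big[L_t(\theta)-L_t(\theta^\star)+E_t(\theta)\big]\Big)
$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ we have $E_t(\theta)\le L_t(\theta^\star)-L_t(\theta)+\beta$ for all $t$ and $\theta\in\Theta_0$. In that case,
$$
\theta^\star\in V_t\qquad\text{and}\qquad E_t(\theta)\le2\beta\ \text{ for all }\theta\in V_t.\tag{5}
$$
The complementary event adds at most $1$ to the expected regret, so we assume (5) from now on.

**Choosing a distribution.** For every $\vartheta$ and every $v$ with $\Theta_v\ne\varnothing$, there is a distribution $p$ such that
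$$
\mathbb E_p\big[v-f_\vartheta(\pi)\big]\le\frac RT+R\,\mathbb E_p\,h_\vartheta(\theta,\pi)^2\qquad\text{for all }\theta\in\Theta_v.\tag{6}
$$
If $\Delta(\vartheta,v)\le R/T$, play a maximizer of $f_\vartheta$. Otherwise the definition of $\Gamma$ gives $\operatorname{val}(\vartheta,v)\ge1/R$. In that case take an optimal strategy $p^\ast$, and let $p(d\pi)$ be proportional to $p^\ast(d\pi)/(v-f_\vartheta(\pi))$.

**The algorithm.** Set $B=40\kappa^2\beta$, $W=4RB$, and $Q=1+10\log|\Theta_0|$. Epoch $j=0,1,\dots$ has $2^j$ rounds and uses the spacing $w_j=4QW/2^j$. Each epoch is divided into stages. A stage that starts with confidence set $V$ proceeds as follows.

1. Let $v$ be the largest multiple of $w_j$ not exceeding $\max_{\theta\in V}v_\theta$, and let $G=V\cap\Theta_v$.
2. Choose a representative committee $\vartheta$ for $G$ and a distribution $p$ satisfying (6).
3. Play $p$ until the epoch ends or fewer than $0.9|G|$ members of $G$ remain in the confidence set.

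**One stage.** We claim that a stage of $n'$ rounds satisfies
$$
n'\,\mathbb E_p\big[v-f(\theta^\star,\pi)\big]\le W.\tag{7}
$$
Let $V'$ be the confidence set after its first $n'-1$ rounds, so that $|G\cap V'|\ge0.9|G|$. Fix $\theta'\in V'$, and let $e(\pi)$ be the average of $\rho(\theta',\theta,\pi)^2$ over $\theta\in G\cap V'$.

By Markov's inequality, at least a fraction $0.9\cdot0.8=0.72$ of $G$ satisfies $\rho(\theta',\theta,\pi)^2\le5e(\pi)$. At least a fraction $0.62$ of the committee then does too, so $h_\vartheta(\theta',\pi)^2\le5e(\pi)$. By (5) and the triangle inequality, $(n'-1)\,\mathbb E_p\,e(\pi)\le8\kappa^2\beta$. Hence
$$
(n'-1)\,\mathbb E_p\,h_\vartheta(\theta',\pi)^2\le B\qquad\text{for all }\theta'\in V'.
$$
Apply this to a member of $G\cap V'$ in (6), and to $\theta^\star$ in (1). The left side of (7) is then at most $1+R+RB+\sqrt{TB}\le W$.

**One epoch.** Write $v^\star=v_{\theta^\star}$. Let $v^\star+x_jw_j$ be the largest value in the confidence set at the start of epoch $j$.

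Every level used in this epoch lies in $(v^\star-w_j,\ v^\star+x_jw_j]$, so there are at most $x_j+2$ levels. Successive stages at one level shrink $G$ by a factor $0.9$, so each level has at most $Q$ stages. Writing $v_t$ for the level in round $t$, we obtain from (7)
$$
\sum_{t\in\text{epoch }j}\mathbb E_{p_t}\big[v_t-f(\theta^\star,\pi)\big]\le(x_j+2)\,QW.\tag{8}
$$

Confidence sets only shrink, so $v_t\ge v^\star+x_{j+1}w_{j+1}-w_j$ throughout the epoch. For a complete epoch, (8) and $f(\theta^\star,\cdot)\le v^\star$ therefore give
$$
4QW\Big(\frac{x_{j+1}}2-1\Big)\le(x_j+2)\,QW,
$$
that is, $x_{j+1}\le3+x_j/2$. Since $x_0\le1$, we have $x_j\le6$ for all $j$.

By (8) and $v^\star\le v_t+w_j$, the regret in each epoch is at most $2^jw_j+8QW=12QW$. There are at most $1+\log_2T$ epochs, so the total is $O(R\log^3T)$. ∎

### B.3 Proof of Theorem 3.3

We drop the subscript $z$. For a set $U$, write $|U|$ for its Lebesgue measure and $|U|^\flat=\int^\flat\mathbb 1_U$.

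**Extension to cubes.** Send each point of $[0,1]^n$ to its lexicographically first nearest point in $X$, and do the same for $Y$. These maps are definable. Composing with them extends $A$ to the full cubes without changing the value.

Put $\omega=N^{-(q+1)(n+m)}$. Points within $N^{-q}/2$ of $x_0\in X$ are sent to within $N^{-q}$ of $x_0$. By regularity, every pure strategy of either player therefore has a set of *near copies* of measure at least $\omega$. A near copy is a strategy whose payoffs differ from those of the original by at most $1/N$.

**The test.** Put $\lambda=N^{\eta/2}$, and fix an integer $J>1+4(q+1)(n+m)/\eta$. Then $\lambda^{-(J-1)/2}<\omega$. Start with $U=[0,1]^n$. In each phase $i=0,\dots,J-1$, repeat the following step $J$ times.

1. Set $H=\big\{y:\int^\flat\mathbb 1_U(x)A(x,y)\,dx>s\lambda^{-i}\big\}$.
2. If $|H|^\flat>\omega^2$, remove from $U$ every $x$ with $\int^\flat\mathbb 1_H(y)A(x,y)\,dy>(s/\lambda)\,|H|^\flat$.

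The triple belongs to $\mathrm{Acc}$ if the final set satisfies $|U|^\flat\le\omega^2$. There are $J^2$ steps, and $J$ does not depend on $(z,N,s)$. So the test is a first-order formula, and it can be written down effectively.

Only finitely many definable families are integrated, and all thresholds $t$ used below are at least $N^{-O(1)}$. By Lemma A.1, there is a $\Lambda=O(\log^{n+m}N)$ such that, for these families and thresholds,
$$
\int^\flat\varphi\le t\quad\Longrightarrow\quad\int\varphi\le\Lambda t.\tag{9}
$$
We take $N$ large throughout.

**Acceptance implies a large value.** If $x$ is removed using the set $H$, then (9) gives $|H|\le\Lambda|H|^\flat$. Hence
$$
\frac1{|H|}\int_HA(x,y)\,dy\ge\frac s{\lambda\Lambda}.
$$
Let $p$ be the equal mixture of the uniform distributions on the at most $J^2$ sets used for removal. Against every removed $x$, it earns at least $s/(\lambda\Lambda J^2)$.

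If the test accepts, then $|U|\le\Lambda\omega^2<\omega$. So every $x_0$ has a near copy that was removed, and
$$
\operatorname{val}\ge\frac s{\lambda\Lambda J^2}-\frac1N\ge sN^{-\eta}.
$$

**A large value implies acceptance.** Suppose $\operatorname{val}\ge s\lambda^2$. We show by induction that $|U|\le\lambda^{-i}$ after $i$ phases. The case $i=J$ then gives acceptance.

Assume the bound holds at the start of phase $i$, and suppose that $|U|>\lambda^{-i-1}$ at its end. Then $|U|>\lambda^{-i-1}$ at every step of the phase. At each step, a best response $y_0$ to the uniform distribution on $U$ satisfies
$$
\int_UA(x,y_0)\,dx\ge\operatorname{val}\cdot|U|.\tag{10}
$$
Every near copy $y$ of $y_0$ then has $\int_UA(x,y)\,dx\ge\frac12s\lambda^{1-i}>\Lambda s\lambda^{-i}$. By (9), it belongs to $H$. So $|H|\ge\omega$ at every step of the phase, and (9) also gives $|H|^\flat>\omega^2$.

Let $(U,H)$ and $(U',H')$ be the sets at consecutive steps of the phase. Monotonicity gives $H'\subseteq H$. The points of $U'$ were not removed, so (9) and Fubini's theorem give
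$$
s\lambda^{-i}|H'|\le\int_{H'}\int_{U'}A\,dx\,dy\le\int_{U'}\int_HA\,dy\,dx\le\lambda^{-i}\cdot\frac{\Lambda s}{\lambda}\,|H|.
$$
Thus $|H'|\le\lambda^{-1/2}|H|$. At the last step of the phase we get $|H|\le\lambda^{-(J-1)/2}<\omega$, a contradiction. ∎

### B.4 Proof of Proposition 3.4

Take the normalized games from the proof of Theorem 3.1, extended to cubes as above, with $N=T^6$. Define the semialgebraic quantity
$$
\operatorname{val}^\flat=\inf_{0\le a<b\le1}\ \sup_y\ \int^\flat A\big(a+(b-a)t,\,y\big)\,dt.
$$
The minimizing player can use the uniform distribution on an interval. So Lemma A.1 gives $\operatorname{val}\le C\log(N)\max\{\operatorname{val}^\flat,N^{-1/2}\}$.

Conversely, when $n=1$, each set $U$ in Appendix B.3 has a bounded number of components. Using the longest one gives (10) with $\operatorname{val}^\flat/C$ in place of $\operatorname{val}$. The proof of acceptance is unaffected by this constant. So for every fixed $\eta$ and large $N$, the bound $\operatorname{val}^\flat\ge sN^\eta$ implies $\operatorname{val}\ge sN^{-\eta}$.

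It follows that $\max\{\operatorname{val},T^{-3}\}$ and $\max\{\operatorname{val}^\flat,T^{-3}\}$ agree uniformly up to a factor $T^{o(1)}$. Truncating the normalized value at $T^{-3}$ does not change $\Gamma(T)$, because $T\Delta\le T$. Pairs with $\Delta<1/T$ contribute at most $1$.

Substituting $\operatorname{val}^\flat$ therefore gives a semialgebraic function that agrees with $\Gamma(T)+\sqrt T$ up to a factor $T^{o(1)}$. Its exponent is rational. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 4.1

Consider the models $M_0=(\iota,z_0,1)$ and $M_j=(\iota,z_j,0)$ for $1\le j\le L$. Let $\ell_j$ be the loss under $M_j$, and let $\ell_\Sigma=\sum_{j=0}^L\ell_j$. Both labels occur, so $\ell_\Sigma(\pi)\ge c$ for every decision $\pi$.

Let $\bar M$ be the Gaussian model with input $\iota$, no side signal, loss $c$ for every probe, and loss $0$ for every guess. By the definition of the hazard,
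$$
\operatorname{sig}(z_j)\le\operatorname{haz}(z_{j+1})\quad(j<L),\qquad
\operatorname{sig}(z_L)\le\operatorname{haz}(z_L)+T^{-2}.
$$
So the squared side signal under $M_j$ is at most $\varepsilon\ell_\Sigma+T^{-2}$. The squared difference between the mean rewards of $M_j$ and $\bar M$ is at most $\varepsilon\ell_j/4$. Therefore
$$
\mathrm{KL}\big(\bar M(\pi)\,\|\,M_j(\pi)\big)\le\varepsilon\,\ell_\Sigma(\pi)+T^{-2}.
$$

Put $G=\min\{1/\varepsilon,cT\}/(4(L+1)^2)$. Let $\tau\le T$ be the first round with $\sum_{t\le\tau}\ell_\Sigma(\pi_t)\ge G$, and stop the transcript before that round's outcome is seen. By the chain rule, the KL divergence between its laws under $\bar M$ and $M_j$ is at most
$$
\varepsilon G+\frac1T\le\frac1{2(L+1)^2}.
$$
By Pinsker's inequality, their total variation distance is at most $1/(2(L+1))$.

On every transcript, some $j$ has $\sum_{t\le\tau}\ell_j(\pi_t)\ge G/(L+1)$. So for some fixed $j$, this event has probability at least $1/(L+1)$ under $\bar M$, and at least $1/(2(L+1))$ under $M_j$. The expected regret under $M_j$ is then at least $G/(4(L+1)^2)$. ∎

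### C.2 Proof of Lemma 4.2

If $\varepsilon<1/T$, every algorithm has total loss at most $2$. Assume then that $\varepsilon\ge1/T$.

The algorithm below stops whenever the horizon is reached. It forms polynomially many Gaussian averages. For a large enough constant $C$, all of them have the stated accuracy with probability at least $1-1/T$. The complementary event adds $O(1)$ to the expected loss.

**Estimating the input.** Play a probe of radius $0$ for $\lceil C\delta^{-2}\log T\rceil$ rounds. This gives an estimate $\hat\iota$ with $|\hat\iota-\iota|\le\delta$. Since $\delta=o(y)$, it also gives estimates $\hat\varepsilon$ and $\hat c$ within a factor $2$ of $\varepsilon$ and $c$.

Take a grid of $O(\delta^{-d})$ points that covers $Z$ within distance $\delta$. Draw an edge $w\to w'$ when $(w,w')$ is within $3\delta$ of $S$. Call the grid points within $2\delta$ of $\hat\iota$ *roots*. Every root is within $3\delta$ of $\iota$, and some root is within $\delta$ of $\iota$.

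**Case 1: a cycle is reachable from a root.** Then the input is blocked.

If $\hat cT\le1/\hat\varepsilon$, keep playing the probe of radius $0$. The loss is at most $cT\le4\min\{1/\varepsilon,cT\}$.

Otherwise, play a probe of radius $1$ centered at a root for $\lceil C\hat\varepsilon^{-2}\log T\rceil$ rounds. Its mean signal is at least $\varepsilon/2$ if $\sigma=1$ and at most $0$ if $\sigma=0$. An estimate accurate to $\varepsilon/32$, compared with $\hat\varepsilon/8$, therefore identifies $\sigma$. Guess this label from then on. The loss is $O(\log(T)/\varepsilon)$, and in this subcase $1/\varepsilon\le4cT$.

**Case 2: no cycle is reachable from a root.** Order the reachable grid points so that each comes after all of its successors. For each $w$ in turn, play the probe $(w,2\delta)$ for $\lceil C(\hat\varepsilon\delta)^{-2}\log T\rceil$ rounds, which estimates its mean signal within $\varepsilon\delta/8$.

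If an estimate exceeds $\hat\varepsilon\delta/4$ in absolute value, stop searching and guess the label indicated by its sign from then on. If no estimate does, guess $0$.

A sign that ends the search is always correct. The search also ends whenever it probes a point $w$ with $|z-w|\le\delta$, because the mean signal then has magnitude at least $\varepsilon\delta$. If $\sigma=1$, then $z=\iota$ is within $\delta$ of a root, so the search does end. Hence the final guess is correct.

Next, no hazardous probe is played. Suppose that $\operatorname{haz}(z)>0$ for the probe $(w,2\delta)$. Then some $(z',z'')\in S$ has $|z'-w|<2\delta$ and $|z''-z|<2\delta$. A grid point $w'$ within $\delta$ of $z$ is therefore a successor of $w$. It comes earlier in the order, so the search has already ended.

Every probing round thus has loss $c$, and the total loss in this case is at most
$$
C\delta^{-(d+2)}\log(T)\cdot c\min\{T,\varepsilon^{-2}\}.
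$$
Finally, $c\le\varepsilon^\gamma$ and $\min\{T,\varepsilon^{-2}\}\le T^{1-\gamma/2}\varepsilon^{-\gamma}$. So this loss is $O(T^{1-\gamma/2+3(d+2)/K}\log T)$. The same bound covers the loss from estimating the input, and combining the two cases proves the lemma. ∎
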